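\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,hmargin=2.3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Disc}{Disc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}

\title{The boundary of conditional SAGE cones for polyhedral sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

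\begin{document}

\begin{abstract}
Naumann and Theobald gave partial criteria for sublinear circuits and used them to determine the extreme rays of the conditional SAGE cone of an interval. We determine the entire boundary of the conditional SAGE cone of an arbitrary polyhedron, in any dimension and for any support. All faces are classified. They fall into finitely many families indexed by tropical data, and the codimension of each family is a number of connected components. For rational data, this gives the exact list of irreducible components of the algebraic boundary.

We also characterize the sublinear circuits and the reduced sublinear circuits of every closed convex set, and we find the order of growth of their numbers for polyhedra and grid supports.
\end{abstract}

\maketitle

\section{Introduction}

Fix a set $\cA\subset\R^n$ of $m\ge1$ exponents and a non-empty closed convex set $X\subset\R^n$. We identify $c\in\R^\cA$ with the signomial $\sum_{\alpha\in\cA}c_\alpha\exp(\alpha^Tx)$. The \emph{conditional SAGE cone} $C_X(\cA)$ of Murray, Chandrasekaran and Wierman \cite{MCW} is generated by the signomials which are non-negative on $X$ and have at most one negative coefficient. For $\beta\in\cA$ and $\nu\in\R^\cA$, put
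\[
N_\beta=\Big\{\nu : \nu_\alpha\ge0\text{ for }\alpha\ne\beta,\ \sum_\alpha\nu_\alpha=0\Big\},\qquad
\cA\nu=\sum_\alpha\nu_\alpha\alpha,\qquad s(\nu)=\sup_{x\in X}\,(-\cA\nu)^Tx .
\]
Following Murray, Naumann and Theobald \cite{MNT}, a non-zero $\nu\in N_\beta$ with $s(\nu)<\infty$ is a \emph{sublinear circuit}, or \emph{$X$-circuit}, unless it lies in the relative interior of a two-dimensional subcone of $N_\beta$ on which $s$ is linear. The pairs $(\nu,s(\nu))$ of all $X$-circuits, together with $(0,1)$, generate a cone $G_X(\cA)$, the \emph{circuit graph}. An $X$-circuit is \emph{reduced} if its pair spans an extreme ray of $G_X(\cA)$.

For $X=\R^n$, the sublinear circuits are the simplicial affine circuits, and such a circuit is reduced exactly when its convex hull contains no further exponent. Katth\"an, Naumann and Theobald \cite{KNT} described the extreme rays of the unconstrained cone in these terms. Dressler, Liao and Roshchina \cite{DLR} found the exposed rays of its polynomial counterpart, the SONC cone. Forsg{\aa}rd and de Wolff \cite{FdW} covered the boundary of $C_{\R^n}(\cA)$ by coordinate hyperplanes and by sets parametrized through tropical hypersurfaces. They obtained a complete stratification for $n=1$, and they singled out the dimensions of the boundary pieces as the main open issue for larger $n$.

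Less is known under constraints. For a polyhedron $X$, the reduced circuits index an irredundant decomposition of $C_X(\cA)$ into power cones, and the extreme rays are known explicitly for the half-line \cite{MNT}. For polyhedral cones, the linear inequalities attached to circuits also appear in the work of Blekherman, Rinc\'on, Sinn, Vinzant and Yu \cite{BRSVY} on tropicalized moment cones. Our starting point is the paper \cite{NT} of Naumann and Theobald. It contains necessary conditions and some sufficient conditions for $X$-circuits, a necessary condition for reducedness, and enumerations for small planar grids. These lead to the list of extreme rays of the univariate cone $C_{[-1,1]}(\cA)$ in \cite[Theorem~6.6]{NT}. That paper closes with two questions:
\begin{enumerate}
\item Which criteria describe the sublinear circuits of non-polyhedral sets?
\item Does the tropical description of the boundary extend to conditional SAGE cones?
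\end{enumerate}
We answer both. In doing so, we extend \cite[Theorem~6.6]{NT} from the interval to all polyhedra, and from extreme rays to the whole boundary.

\subsection*{Contributions}
1. For every polyhedron $X$, we classify the faces of $C_X(\cA)$, compute their dimensions and decide which are exposed. The cone splits into finitely many disjoint strata. Each stratum has an explicit bijective parametrization, and its codimension is the number of connected components of a set system on the exponents. See Theorem~\ref{th:main}, and Corollary~\ref{cor:rays} for the extreme rays.

2. For rational exponents and rational constraint normals, we list the irreducible components of the algebraic boundary without repetition. Each is a rescaled discriminant, see Theorem~\ref{th:algebraic}. For the interval, their number is a Fibonacci number minus one. To our knowledge, the codimension formula and the exact list of components are new even for $X=\R^n$ with $n\ge2$.

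3. For every closed convex set $X$, we give conditions for circuits and for reduced circuits which are both necessary and sufficient. The second one follows from a dimension formula for faces of the circuit graph, see Theorem~\ref{th:criteria}. In contrast, deciding whether a given signed support carries a circuit of the cube is NP-complete, see Theorem~\ref{th:np}.

4. We reduce the classification of reduced circuits of orthants and cubes on product supports to the affine case. For a full-dimensional polyhedron and the grid $\{1,\dots,k\}^n$ with $n\ge2$, we show that there are $\Theta(k^{n^2+2n})$ circuits, of which $\Theta(k^{n^2})$ are reduced. See Section~\ref{se:cube}.

\smallskip
Section~\ref{se:prelim} sets up the duality between signomials and circuits. Sections~\ref{se:criteria} and~\ref{se:cube} treat the circuits. Sections~\ref{se:faces} and~\ref{se:algebraic} treat the faces and the algebraic boundary, and Section~\ref{se:conclusion} lists what remains open.

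\section{Preliminaries}\label{se:prelim}

As in \cite{MNT}, we assume that the functions $\exp(\alpha^Tx)$, $\alpha\in\cA$, are linearly independent on $X$. This is automatic if $X$ has interior points. It implies that $(\alpha-\alpha')^Tx$ is not constant on $X$ for distinct $\alpha,\alpha'\in\cA$.

Let $\sigma_X$ be the support function of $X$ and let $D=\{z:\sigma_X(z)<\infty\}$. The unit vectors of $\R^\cA$ are $\delta_\alpha$, and $[k]=\{1,\dots,k\}$. Exponentials and logarithms of vectors are taken componentwise, and $\circ$ is the componentwise product. For $S\subset\cA$ we regard $\R^S$ as a subspace of $\R^\cA$, and $C_X(\emptyset)=\{0\}$. Faces are non-empty, and $\cone\emptyset=\{0\}$.

\subsection{$X$-circuits and their inequalities}
Call $\nu$ \emph{admissible} if $\nu\in N_\beta\setminus\{0\}$ for some $\beta$ and $s(\nu)<\infty$. We then write $\nu^-=\beta$ and $\nu^+=\{\alpha:\nu_\alpha>0\}$, and we call $\nu$ \emph{normalized} if $\nu_\beta=-1$. The normalized $X$-circuits form the set $\Lambda_X(\cA)$, and the reduced ones form $\Lambda^\star_X(\cA)$. Put
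\[
\hat\nu=(\nu,s(\nu)),\qquad \ell_\nu(y)=\nu^Ty+s(\nu),\qquad X_\nu=\{x\in X:(-\cA\nu)^Tx=s(\nu)\}.
\]
An admissible $\nu$ is \emph{tight at $y$} if $\ell_\nu(y)=0$. For $S\subset\cA$, define
\begin{align*}
Y(S)&=\{y\in\R^S:\ell_\nu(y)\ge0\text{ for all admissible }\nu\in\R^S\},\\
\Phi_S(y)&=\cone\{\nu\in\R^S:\nu\text{ is admissible and tight at }y\}\qquad\text{for }y\in Y(S).
\end{align*}
We abbreviate $Y=Y(\cA)$ and $\Phi(y)=\Phi_\cA(y)$. The next lemma is essentially contained in \cite{MNT}.

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item If $\nu\in N_\beta$ is admissible, then $\hat\nu$ is a conic combination of vectors $\hat\lambda$ with $X$-circuits $\lambda\in N_\beta$.
\item There is $y^0\in\R^\cA$ with $\ell_\nu(y^0)>0$ for all admissible $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The cone $\{(\mu,t):\mu\in N_\beta,\ t\ge s(\mu)\}$ is closed, convex and pointed, so it is generated by its extreme rays. Each of these is spanned by $(0,1)$ or by $\hat\lambda$ for an $X$-circuit $\lambda$. Since $s$ is sublinear, $(0,1)$ does not occur in a representation of $\hat\nu$.

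(2) Take a finite $X_0\subset X$ with $\aff X_0=\aff X$ and put $y^0_\alpha=\log\sum_{x\in X_0}e^{\alpha^Tx}$. Let $\lambda\in N_\beta$ be normalized and admissible, and let $p=\sum_{\alpha\in\lambda^+}\lambda_\alpha\alpha$. Since $\beta-p=-\cA\lambda$, H\"older's inequality gives
\[
\sum_{x\in X_0}e^{\beta^Tx}\le e^{s(\lambda)}\sum_{x\in X_0}e^{p^Tx}\le e^{s(\lambda)}\prod_{\alpha\in\lambda^+}\Big(\sum_{x\in X_0}e^{\alpha^Tx}\Big)^{\lambda_\alpha}.
\]
No difference of distinct exponents is constant on $X_0$. Hence the first inequality is strict if $|\lambda^+|=1$, and the second one is strict otherwise.
\end{proof}

Thus $G_X(\cA)$ contains $\hat\nu$ for every admissible $\nu$, and the inequalities of the $X$-circuits suffice to define $Y$. If $X$ is a polyhedron, then $\Lambda_X(\cA)$ is finite \cite[Theorem~3.7]{MNT}. In that case $Y$ is a full-dimensional polyhedron. By Farkas' lemma, $G_X(\cA)$ is its cone of valid inequalities, so the facets of $Y$ correspond bijectively to $\Lambda_X^\star(\cA)$.

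\subsection{Generators and exposed faces}
The cone $C_X(\cA)$ contains $\R^\cA_+$. It is closed, being a finite sum of closed subcones of the pointed cone of signomials which are non-negative on $X$. We use the following criterion from \cite{MCW}, in the form of \cite[Proposition~2.3]{MNT}. A vector $c$ with $c_\alpha\ge0$ for all $\alpha\neq\beta$ is non-negative on $X$ if and only if some $\nu\in N_\beta$ satisfies $c_\alpha>0$ on $\nu^+$ and
\begin{equation}\label{eq:entropy}
s(\nu)+\sum_{\alpha\in\nu^+}\nu_\alpha\big(\log(\nu_\alpha/c_\alpha)-1\big)\le c_\beta .
\end{equation}
If a normalized $\lambda\in N_\beta$ is tight at a point $y\in\R^\cA$, then the arithmetic-geometric inequality gives
\begin{equation}\label{eq:amgm}
v^T(e^{-y}\circ\lambda)\ \ge\ e^{-y_\beta}\Big(e^{s(\lambda)}\prod_{\alpha\in\lambda^+}v_\alpha^{\lambda_\alpha}-v_\beta\Big)\qquad\text{for all }v\in\R^\cA_+ .
\end{equation}

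\begin{lemma}\label{le:generators}
$C_X(\cA)$ is generated by the $\delta_\alpha$ and by the vectors $e^{-y}\circ\nu$, where $y\in\R^\cA$ and $\nu$ is tight at $y$.
\end{lemma}

\begin{proof}
Taking $v_\alpha=e^{\alpha^Tx}$ with $x\in X$ in \eqref{eq:amgm} shows that these vectors lie in $C_X(\cA)$. Conversely, let $c$ be non-negative on $X$ with the single negative entry $c_\beta$, and take $\nu$ as in \eqref{eq:entropy}. Then $\theta=-\nu_\beta$ is positive. Put $y_\alpha=\log(\nu_\alpha/c_\alpha)$ on $\nu^+$ and choose $y_\beta$ so that $\nu$ is tight at $y$. Now \eqref{eq:entropy} gives $c_\beta\ge\theta(y_\beta-1)\ge-\theta e^{-y_\beta}$. Hence $c-e^{-y}\circ\nu\in\R_+^\cA$.
\end{proof}

For $L\subset S\subset\cA$, call $L$ \emph{extreme in $S$} if every admissible $\nu\in\R^S$ with $\nu^-\in L$ is supported in $L$. Equivalently, $L$ is the intersection of $S$ with a union of faces of $\conv S+D$. Indeed, let $\alpha,\beta\in S$ be distinct. Then $\alpha$ lies in the smallest face containing $\beta$ if and only if $\beta-\alpha\in\cone(S-\beta)+D$, and this says that $\nu_\alpha>0$ for some admissible $\nu\in N_\beta\cap\R^S$.

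The first part of the next lemma is a form of \cite[Theorem~5.4]{MNT}.

\begin{lemma}\label{le:dual}
Let $v\in\R^\cA_+$, $L=\supp v$ and $u=\log(v|_L)$.
\begin{enumerate}
\item $v$ lies in the dual cone $C_X(\cA)^*$ if and only if $L$ is extreme in $\cA$ and $u\in Y(L)$.
\item Let $v\in C_X(\cA)^*$ and let $\nu$ be tight at $y$. Then $v^T(e^{-y}\circ\nu)=0$ if and only if $v\circ e^{-y}$ is constant on $\supp\nu$.
\item The face exposed by $v\in C_X(\cA)^*$ is $C_X(\cA\setminus L)\oplus\big(e^{-u}\circ\Phi_L(u)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition in (1) says that the bracket in \eqref{eq:amgm} is non-negative for all normalized admissible $\lambda$. It is sufficient by Lemma~\ref{le:generators}. For necessity, put $y_\alpha=\log(v_\alpha+\varepsilon)$ on $\lambda^+$ and choose $y_\beta$ so that $\lambda$ is tight at $y$. Then $0\le v^T(e^{-y}\circ\lambda)\le1-v_\beta e^{-y_\beta}$. Thus $v_\beta\le e^{s(\lambda)}\prod_{\alpha\in\lambda^+}(v_\alpha+\varepsilon)^{\lambda_\alpha}$, and we let $\varepsilon\to0$.

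In (2), vanishing forces equality in the arithmetic-geometric inequality, so $v\circ e^{-y}$ is constant on $\nu^+$. Since the entries of $\nu$ sum to zero, it has the same value at $\nu^-$. The converse is clear.

The face in (3) is generated by the generators which $v$ annihilates. These are the $\delta_\alpha$ with $\alpha\notin L$ and the vectors described in (2). The constant in (2) is zero exactly when $\supp\nu\subset\cA\setminus L$. It is positive exactly when $\supp\nu\subset L$ and $y-u$ is constant on $\supp\nu$. In the latter case $\nu$ is tight at $u$, and $e^{-y}\circ\nu$ is a positive multiple of $e^{-u}\circ\nu$. Lemma~\ref{le:generators}, applied to $\cA\setminus L$, completes the proof.
\end{proof}

\section{Exact criteria for $X$-circuits}\label{se:criteria}

In this section $X$ need not be polyhedral. For $z\in D$, consider the face of the epigraph of $\sigma_X$ which has $(z,\sigma_X(z))$ in its relative interior. Its linear span does not contain $(0,1)$, so it is the graph of $\sigma_X$ over a closed convex cone $T(z)$. By construction:
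\begin{itemize}
\item[(T1)] $z\in\relint T(z)$, and $\sigma_X$ agrees with a linear function on $T(z)$.
\item[(T2)] If $(z,\sigma_X(z))=\sum_i(u_i,t_i)$ with $t_i\ge\sigma_X(u_i)$, then $u_i\in T(z)$ and $t_i=\sigma_X(u_i)$ for all $i$.
\end{itemize}
For convex bodies, $T(z)$ is the touching cone of \cite[Section~2.2]{Sch}. For a polyhedron, it is the cone of the outer normal fan with $z$ in its relative interior. If $X$ is full-dimensional, then $T(0)=\{0\}$.

To a normalized admissible $\lambda$ we attach the closed convex set
\[
\Delta(\lambda)=\conv\lambda^++T(-\cA\lambda).
\]
It contains $\supp\lambda$, because $\lambda^-=\sum_{\alpha\in\lambda^+}\lambda_\alpha\alpha-\cA\lambda$.

\begin{theorem}\label{th:criteria}
Let $\lambda$ be normalized and admissible. Put $T=T(-\cA\lambda)$, $\Delta=\Delta(\lambda)$ and $r=\dim\Delta-\dim T$.
\begin{enumerate}
\item $\lambda$ is an $X$-circuit if and only if $|\lambda^+|=r+1$, that is, if and only if the points of $\lambda^+$ are distinct and affinely independent modulo $\lin T$.
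\item The smallest face of $G_X(\cA)$ containing $\hat\lambda$ has dimension $|\Delta\cap\cA|-r-1$.
\item An $X$-circuit $\lambda$ is reduced if and only if $\Delta\cap\cA=\supp\lambda$.
\end{enumerate}
\end{theorem}

In particular, the reduced circuits of a polyhedron depend only on its normal fan. The obstruction to reducedness in \cite[Theorem~6.2]{NT} is a further exponent in $\conv\lambda^++\R_+(-\cA\lambda)$, which is in general a proper subset of $\Delta$. The last step in the proof of (2) adapts the subtraction argument used there.

\begin{proof}
Let $\beta=\lambda^-$.

(1) Intersecting with the hyperplane $\nu_\beta=-1$, we see that $\lambda$ fails to be a circuit exactly when some $\mu\ne0$ satisfies $\mu_\beta=0$, $\lambda\pm\mu\in N_\beta$ and $s(\lambda+\mu)+s(\lambda-\mu)=2s(\lambda)$. Such a $\mu$ is supported in $\lambda^+$, has coordinate sum zero and, by (T2), satisfies $\cA\mu\in\lin T$. So it is an affine dependency of $\lambda^+$ modulo $\lin T$. Conversely, by (T1), every sufficiently small non-zero dependency has the required properties.

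(2) Let $\Gamma$ be the face in question, let $S=\Delta\cap\cA$, and put
\[
W=\Big\{\mu\in\R^S:\sum_\alpha\mu_\alpha=0,\ \cA\mu\in\lin T\Big\}.
\]
The image of $S$ modulo $\lin T$ has affine dimension $r$, so $\dim W=|S|-r-1$. By (T1), there is a linear function $\tau$ on $\R^\cA$ with $\tau(\nu)=s(\nu)$ whenever $-\cA\nu\in T$. We show that $\lin\Gamma$ is the graph of $\tau$ over $W$.

The face $\Gamma$ is generated by the terms of all representations $\hat\lambda=\sum_i\hat\nu^{(i)}+(0,t)$ with admissible $\nu^{(i)}$ and $t\ge0$. Fix such a representation. By (T2), we have $t=0$ and $-\cA\nu^{(i)}\in T$ for all $i$. Let $\varphi(a)$ be the distance from $a\in\R^n$ to $\Delta$. This function is convex, and $\varphi(a+u)\le\varphi(a)$ for $u\in T$. Let $\gamma_i$ be the negative index of $\nu^{(i)}$ and $\theta_i=-\nu^{(i)}_{\gamma_i}$. Then
\[
\gamma_i\in\sum_{\alpha\ne\gamma_i}\frac{\nu^{(i)}_\alpha}{\theta_i}\,\alpha+T,\qquad\text{and hence}\qquad\sum_{\alpha\in\cA}\nu^{(i)}_\alpha\varphi(\alpha)\ge0 .
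\]
These non-negative numbers add up to $\sum_\alpha\lambda_\alpha\varphi(\alpha)=0$, so all of them vanish. Therefore $\gamma_i\in S$ implies $\supp\nu^{(i)}\subset S$.

Let $I=\{i:\gamma_i\notin S\}$. The vector $\rho=\sum_{i\in I}\nu^{(i)}=\lambda-\sum_{i\notin I}\nu^{(i)}$ is non-negative on $S$, vanishes outside $S$ and has coordinate sum zero. Thus $\rho=0$, and
\[
\sum_{i\in I}\ell_{\nu^{(i)}}(y^0)=\rho^Ty^0+\tau(\rho)=0 .
\]
Lemma~\ref{le:basic}(2) gives $I=\emptyset$. So every $\hat\nu^{(i)}$ lies in the graph of $\tau$ over $W$.

For the other inclusion, let $\mu\in W$ be non-negative outside $\supp\lambda$. For small $\varepsilon>0$ we have $\lambda+\varepsilon\mu\in N_\beta$ and $-\cA(\lambda+\varepsilon\mu)\in T$, so
\begin{equation}\label{eq:perturb}
\hat\lambda+\varepsilon(\mu,\tau(\mu))\in G_X(\cA).
\end{equation}
If $\supp\mu\subset\supp\lambda$, this applies to $\pm\mu$ and yields $(\mu,\tau(\mu))\in\lin\Gamma$. For $\gamma\in S\setminus\supp\lambda$, the definition of $\Delta$ provides a normalized $\lambda^{(\gamma)}\in N_\gamma$ with positive support in $\lambda^+$ and $-\cA\lambda^{(\gamma)}\in T$. Taking $\mu=-\lambda^{(\gamma)}$ in \eqref{eq:perturb} shows $\hat\lambda^{(\gamma)}\in\Gamma$. The $\lambda^{(\gamma)}$ and the elements of $W$ supported in $\supp\lambda$ together span $W$.

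(3) For a circuit, $|\supp\lambda|=r+2$ by (1). So by (2), $\dim\Gamma=1$ if and only if $S=\supp\lambda$.
\end{proof}

\begin{example}
For the Euclidean ball, $T(z)=\R_+z$. A normalized $\lambda\in N_\beta$ with $\cA\lambda\ne0$ is therefore a circuit exactly when $\supp\lambda$ is affinely independent. It is reduced exactly when, in addition, the unbounded prism $\conv\lambda^++\R_+(-\cA\lambda)$ contains no further exponent.

For $X=[-1,1]^2$ and $\cA=\{0,1\}^2$, the circuit $\lambda=\delta_{(0,0)}-\delta_{(1,1)}$ has $\Delta(\lambda)=\R_+^2$ and is not reduced. Since the diagonal contains no further exponent, \cite[Theorem~6.2]{NT} does not detect this.
\end{example}

\subsection*{Prescribed supports}
Theorem~\ref{th:criteria} uses the cone $T$ in addition to the signed support. Unless $\mathrm{P}=\mathrm{NP}$, no efficient exact test based on the signed support alone exists.

\begin{theorem}\label{th:np}
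Given $n$, a finite set $\cA\subset\Z^n$ and $\beta\in\cA$, it is NP-complete to decide whether some $[-1,1]^n$-circuit in $N_\beta$ has support $\cA$. The same holds for reduced circuits.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:criteria}(3), circuits with support $\cA$ are reduced. For the cube, $\lin T(z)$ is spanned by the coordinate directions $j$ with $z_j\ne0$. So a normalized $\lambda$ is a circuit exactly when $\lambda^+$ is affinely independent after projection to the coordinates in which $\cA\lambda$ vanishes. This set of coordinates determines $\lambda$ through a linear system, and it serves as a certificate.

For hardness, take a 3-CNF formula with $p\ge1$ variables and $q$ clauses. Let $g_j(u)$ be the sum of the literals $u_i$ or $1-u_i$ in the $j$-th clause. Consider the simplex
\[
P=\Big\{(u,t)\in\R^{p+q}:u_i\ge-1,\ t_j\ge0,\ \sum_iu_i+\sum_jt_j\le p+3q+1\Big\}
\]
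and the injective affine map $h$ with the $n=2p+q$ coordinates $u_i$, $u_i-1$ and $t_j-g_j(u)$. Its image avoids $\beta=0$. Let $\cA$ consist of $0$ and the images of the vertices of $P$.

The normalized $\lambda\in N_\beta$ with support $\cA$ correspond to the interior points $w=(u,t)$ of $P$, with $\cA\lambda=h(w)$. Such a $\lambda$ is a circuit exactly when the coordinates of $h$ vanishing at $w$ have rank $p+q$. This means $u\in\{0,1\}^p$ and $t=g(u)$. A point of this form is interior to $P$ exactly when all $g_j(u)$ are positive. So the normalized circuits in question correspond bijectively to the satisfying assignments.
\end{proof}

\section{Orthants, cubes and grids}\label{se:cube}

The following theorem contains \cite[Theorem~6.5]{NT} as the case $X=[-1,1]$.

\begin{theorem}\label{th:box}
Let $X=I_1\times\dots\times I_n$ be a product of closed intervals with non-empty interior, and let $\cA=\cA_1\times\dots\times\cA_n$. Then $\Lambda^\star_X(\cA)$ consists of $\Lambda^\star_{\R^n}(\cA)$ and of the vectors $\delta_\alpha-\delta_\beta$ for which $\alpha$ and $\beta$ differ in a single coordinate $j$ and one of the following holds:
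\begin{enumerate}
\item $I_j$ is bounded above, $\beta_j$ is the largest and $\alpha_j$ the second largest element of $\cA_j$;
\item $I_j$ is bounded below, $\beta_j$ is the smallest and $\alpha_j$ the second smallest element of $\cA_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:criteria}, the listed vectors are reduced circuits, and the reduced circuits with $\cA\lambda=0$ are those in $\Lambda^\star_{\R^n}(\cA)$.

Let $\lambda\in N_\beta$ be normalized and reduced with $z=-\cA\lambda\ne0$. By symmetry, assume $z_j>0$. Then $I_j$ is bounded above, $T(z)$ contains the $j$-th unit vector, and some $\alpha\in\lambda^+$ has $\alpha_j<\beta_j$. Replacing $\alpha_j$ by $\beta_j$ gives a point $\alpha'\in\Delta(\lambda)\cap\cA=\supp\lambda$. It differs from $\alpha$ but is congruent to it modulo $\lin T(z)$. Hence $\alpha'\notin\lambda^+$, and so $\alpha'=\beta$. Uniqueness of barycentric coordinates modulo $\lin T(z)$ now gives $\lambda=\delta_\alpha-\delta_\beta$. The set $\Delta(\lambda)$ is the ray from $\alpha$ through $\beta$, and it contains no third exponent. This is condition (1).
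\end{proof}

\begin{example}
Let $k\ge2$ and $R_n(k)=|\Lambda^\star_{\R^n}([k]^n)|$. On the grid $[k]^n$, the orthant has $R_n(k)+nk^{n-1}$ reduced circuits and the cube has $R_n(k)+2nk^{n-1}$.

In the plane, a reduced affine circuit has positive support $\beta+\{v,-v\}$ with $v$ primitive or, by Pick's formula, $\beta+\{u,v,-u-v\}$ with a lattice basis $(u,v)$. These are the inequalities in Mirebeau's description of discrete convex functions \cite{Mir}. Let $w(a,b)$ be the diameter of $\{a,b,-a-b\}$ and $t_+=\max(t,0)$. Counting translates gives
\[
R_2(k)=\frac12\sum_{v\text{ primitive}}\ \prod_{i=1}^2(k-2|v_i|)_++\frac16\sum_{(u,v)\text{ basis}}\ \prod_{i=1}^2(k-w(u_i,v_i))_+ .
\]
For $k=3,4,5$ this equals $12$, $56$ and $144$. So the square has $24$, $72$ and $164$ reduced circuits. The first two numbers agree with \cite[Example~6.8]{NT}, where the second was found by computer.
\end{example}

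\begin{theorem}\label{th:growth}
Fix $n\ge2$ and a full-dimensional polyhedron $X\subset\R^n$. As $k\to\infty$,
\[
|\Lambda_X([k]^n)|=\Theta(k^{n^2+2n})\qquad\text{and}\qquad|\Lambda^\star_X([k]^n)|=\Theta(k^{n^2}).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:criteria}(1), a normalized circuit has $|\lambda^+|\le n+1$ and is determined by $\lambda^+$, $\lambda^-$ and one of finitely many cones $T$. This gives the first upper bound. For the lower bound, pick $n+2$ grid points within distance $\varepsilon k$ of the vertices and the barycenter of $kP$. Here $P\subset(0,1)^n$ is a fixed $n$-simplex and $\varepsilon$ is a small constant. Each choice supports a circuit with $T=\{0\}$.

By Theorem~\ref{th:criteria}(3), a reduced circuit is already determined by $\lambda^+$ and $T$. So $O(k^{n^2})$ of them have $|\lambda^+|\le n$. The others have $T=\{0\}$. They correspond to the $n$-simplices with vertices in $[k]^n$ which contain exactly one further lattice point, lying in the interior.

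We use two published results. Up to affine unimodular maps, there are only finitely many $n$-dimensional lattice polytopes with exactly one interior lattice point \cite{LZ}. The number of matrices in $\mathrm{SL}_n(\Z)$ of Euclidean norm at most $R$ is $\Theta(R^{n^2-n})$ \cite{DRS}. By the first result, each of our simplices is $\beta+U\Delta_0$ with $\beta\in[k]^n$, $U\in\mathrm{GL}_n(\Z)$ and $\Delta_0$ from a finite list of simplices with interior point $0$. Necessarily $\|U\|=O(k)$, which leaves $O(k^n\cdot k^{n^2-n})$ possibilities.

Conversely, let $\Delta_0$ be the convex hull of the unit vectors and $-(1,\dots,1)$. Take $\beta\in[k/3,2k/3]^n\cap\Z^n$ and $U\in\mathrm{SL}_n(\Z)$ with $\|U\|\le\varepsilon k$. Then $\beta+U\Delta_0$ is a simplex of the required kind, and each simplex arises at most $(n+1)!$ times.
\end{proof}

\section{Faces and extremality}\label{se:faces}

From now on, $X=\{x:a_j^Tx\le b_j\text{ for all }j\}$ is a polyhedron.

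\subsection*{Tropical patterns}
For $y\in\R^\cA$, the tropical polynomial $\max_\alpha(\alpha^Tx-y_\alpha)$ divides $X$ into the regions
\[
V_\beta(y)=\{x\in X:(\alpha-\beta)^Tx\le y_\alpha-y_\beta\text{ for all }\alpha\in\cA\setminus\{\beta\}\}.
\]
Suppose that no region is empty. Let $A_\beta=\{\alpha:V_\beta(y)\subset V_\alpha(y)\}$, and let $F_\beta$ be the smallest face of $X$ containing $V_\beta(y)$. We call $(A_\beta,F_\beta)_{\beta\in\cA}$ the \emph{pattern} of $y$. It records how regions collapse into the tropical hypersurface or into the boundary of $X$. For cones $X$, part (1) below corresponds to the tropical conical hull in \cite[Theorem~3.14]{BRSVY}.

\begin{proposition}\label{pr:tropical}
\begin{enumerate}
\item $y\in Y$ if and only if no region $V_\beta(y)$ is empty.
\item An admissible $\nu\in N_\beta$ is tight at $y\in Y$ if and only if $\supp\nu\subset A_\beta$ and $F_\beta\subset X_\nu$.
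\item Two points of $Y$ have the same pattern if and only if they lie in the relative interior of the same face of $Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $x\in V_\beta(y)$ and admissible $\nu\in N_\beta$, all brackets in the identity
\begin{equation}\label{eq:slack}
\ell_\nu(y)=\sum_{\alpha\in\nu^+}\nu_\alpha\big[y_\alpha-y_\beta-(\alpha-\beta)^Tx\big]+\big[s(\nu)+(\cA\nu)^Tx\big]
\end{equation}
are non-negative. This proves the ``if'' part of (1).

Suppose that non-negative multipliers $\nu_\alpha,\mu_j$ for the inequalities of $V_\beta(y)$ cancel the variable $x$. They define $\nu\in N_\beta$ with $-\cA\nu=\sum_j\mu_ja_j$, and so $s(\nu)\le\sum_j\mu_jb_j$. If $V_\beta(y)$ is empty, Farkas' lemma gives such multipliers with $\nu^Ty+\sum_j\mu_jb_j<0$. Then $\nu$ is admissible and $y\notin Y$. This proves (1), and (2) follows by applying \eqref{eq:slack} to all $x\in V_\beta(y)$.

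For $y\in Y$, strict complementarity gives cancelling multipliers which are positive exactly at the implicit equalities of $V_\beta(y)$. The resulting $\nu$ has $\nu^+=A_\beta\setminus\{\beta\}$, and $-\cA\nu$ attains its maximum over $X$ exactly on $F_\beta$. If $\nu=0$, then $(A_\beta,F_\beta)=(\{\beta\},X)$ and no vector of $N_\beta$ is tight. Otherwise, by (2), $\nu$ is tight, and it has the largest support and the smallest face $X_\nu$ among the tight vectors in $N_\beta$. So the pattern and the set of tight vectors determine each other, which proves (3).
\end{proof}

Thus the faces $Q$ of $Y$ are indexed by patterns. Call an admissible vector \emph{$Q$-tight} if it is tight on all of $Q$. The $Q$-tight vectors generate the inner normal cone $\Phi_Q$ of $Y$ at $Q$, which has dimension $m-\dim Q$. For $y\in Y$, the faces of $\Phi(y)$ are the cones $\Phi_Q$ with $y\in Q$.

Join two exponents if they lie in the support of a common $Q$-tight vector. The connected components, including the singletons, are the \emph{blocks} of $Q$. By the preceding proof, they are the components of the set system $(A_\beta)_{\beta\in\cA}$ of the pattern. The $Q$-tight reduced circuits alone give the same components. Indeed, they generate $\Phi_Q$, so a $Q$-tight vector has coordinate sum zero on each of their components. Having only one negative entry, it is supported in one of them.

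Let $\pi_Q:\R^\cA\to\R^\cA$ subtract from a vector its mean value on each block. Multiplication by a positive vector which is constant on blocks rescales each generator of $\Phi_Q$. Hence
\begin{equation}\label{eq:blocks}
e^{-y}\circ\Phi_Q=e^{-\pi_Q(y)}\circ\Phi_Q .
\end{equation}

\subsection*{The classification}

\begin{definition}
A \emph{peeling} is a sequence of disjoint \emph{layers} $L_1,\dots,L_r\subset\cA$, $r\ge0$, such that $L_i$ is extreme in $\cA\setminus(L_1\cup\dots\cup L_{i-1})$. Its \emph{core} is $\cA\setminus(L_1\cup\dots\cup L_r)$.

Let $M\subset\cA$ and let $Q$ be a face of $Y$. The pair $(M,Q)$ is a \emph{type} if there is a peeling with core $M$ such that every $Q$-tight vector is supported in a single layer. We denote by $\kappa(M,Q)$ the number of blocks of $Q$ in $\cA\setminus M$.
\end{definition}

The pairs $(\cA,Y)$ and $(\emptyset,Q)$ are always types. If $X$ is a polytope, there are no others, since every $\delta_\alpha-\delta_\beta$ with $\alpha\neq\beta$ is then admissible. In any type, the elements of $M$ are singleton blocks.

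\begin{theorem}\label{th:main}
Let $X\subset\R^n$ be a polyhedron.
\begin{enumerate}
\item The faces of $C_X(\cA)$ are exactly the cones
\[
F(M,Q,y)=C_X(M)\oplus(e^{-y}\circ\Phi_Q),
\]
where $(M,Q)$ is a type and $y\in Q$. This face has dimension $|M|+m-\dim Q$.
\item $F(M,Q,y)=F(M',Q',y')$ if and only if $M=M'$, $Q=Q'$ and $\pi_Q(y)=\pi_Q(y')$.
\item $F(M,Q,y)$ is exposed if and only if $\cA\setminus M$ is extreme in $\cA$ and $\pi_Q(y)\in\relint\pi_Q(Q)$.
\item The finitely many strata $\Sigma(M,Q)=\bigcup_{y\in Q}\relint F(M,Q,y)$ partition $C_X(\cA)$, and $\Sigma(\cA,Y)$ is its interior. The map
\[
\relint C_X(M)\times\relint\Phi_Q\times\pi_Q(Q)\to\Sigma(M,Q),\qquad(g,\nu,u)\mapsto g+e^{-u}\circ\nu,
\]
is bijective, and its domain is a convex set of dimension $m-\kappa(M,Q)$.
\end{enumerate}
\end{theorem}

We first read off the one-dimensional faces and prove the theorem afterwards.

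\begin{corollary}\label{cor:rays}
For a polyhedron $X$, the extreme rays of $C_X(\cA)$ are spanned by exactly the following signomials:
\begin{enumerate}
\item $\exp(\alpha^Tx)$, where $(\alpha+D)\cap\cA=\{\alpha\}$;
\item $\sum_\alpha\lambda_\alpha\exp(\alpha^T(x-x_0))$, where $\lambda\in\Lambda_X(\cA)$, $\Delta(\lambda)\cap\cA=\supp\lambda$ and $x_0\in X_\lambda$.
\end{enumerate}
A ray in (1) is exposed if and only if $\cA\setminus\{\alpha\}$ is extreme in $\cA$. A ray in (2) is exposed if and only if it can be written with $x_0\in\relint X_\lambda$.
\end{corollary}

\begin{proof}
A one-dimensional face has type $(\{\alpha\},Y)$, or type $(\emptyset,Q)$ with a facet $Q$ of $Y$.

The pair $(\{\alpha\},Y)$ is a type exactly when some peeling has core $\{\alpha\}$. If $\beta-\alpha\in D$ for another exponent $\beta$, then $\delta_\alpha-\delta_\beta$ is admissible, so $\beta$ can lie in no layer of such a peeling. Suppose there is no such $\beta$, and let $\{\alpha\}\subsetneq S\subset\cA$. Pick $\beta\in S\setminus\{\alpha\}$. Since $D$ is a closed convex cone, some linear function is non-positive on $D$ and positive at $\beta-\alpha$. Its maximizers in $S$ form a non-empty extreme subset of $S$ which avoids $\alpha$. Removing such sets repeatedly gives the peeling.

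Now let $Q$ be the facet of a reduced circuit $\lambda\in N_\beta$. Its blocks are $\supp\lambda$ and singletons. For $x_0\in X_\lambda$, the vector $\cA^Tx_0=(\alpha^Tx_0)_\alpha$ lies in $Q$. Conversely, let $y\in Q$ and take $x_0\in V_\beta(y)$. By \eqref{eq:slack}, $x_0\in X_\lambda$ and $y-\cA^Tx_0$ is constant on $\supp\lambda$. Hence $\pi_Q(Q)=\pi_Q(\cA^TX_\lambda)$. Since linear maps commute with taking relative interiors, all claims follow from Theorems~\ref{th:criteria} and~\ref{th:main}.
\end{proof}

For $X=[-1,1]$ and $m\ge3$, this is the list in \cite[Theorem~6.6]{NT}. It also shows that the non-exposed rays there are exactly the three-term rays with $x_0=\pm1$.

The proof of Theorem~\ref{th:main} rests on two lemmas. The first holds for every closed convex set $X$.

\begin{lemma}\label{le:layers}
The faces of $C_X(\cA)$ are exactly the cones
\[
C_X(M)\oplus\bigoplus_{i=1}^r\big(e^{-y^{(i)}}\circ\Psi_i\big),
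\]
where $L_1,\dots,L_r$ is a peeling with core $M$, $y^{(i)}\in Y(L_i)$, and $\Psi_i$ is a face of $\Phi_{L_i}(y^{(i)})$.
\end{lemma}

\begin{proof}
The whole cone is the case $r=0$. The proper faces are the faces of the proper exposed faces. By Lemma~\ref{le:dual}, the latter are the cones $C_X(\cA\setminus L_1)\oplus(e^{-y^{(1)}}\circ\Phi_{L_1}(y^{(1)}))$ with $L_1\ne\emptyset$ extreme in $\cA$ and $y^{(1)}\in Y(L_1)$. The faces of a direct sum of cones are the direct sums of their faces. The claim follows by induction on $|\cA|$.
\end{proof}

The second lemma merges the vectors $y^{(i)}$ into one point of $Y$. Assigning rapidly growing values to successive layers is a device also used in \cite[Section~4]{DLR}.

\begin{lemma}\label{le:glue}
Let $L_1,\dots,L_r$ be a peeling and let $y^{(i)}\in Y(L_i)$. There is $y\in Y$ such that $y-y^{(i)}$ is constant on $L_i$ for all $i$, and every vector which is tight at $y$ is supported in a single layer. In particular, $\Phi(y)=\bigoplus_i\Phi_{L_i}(y^{(i)})$.
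\end{lemma}

\begin{proof}
Let $y$ agree with $y^0$ on the core, and put $y_\alpha=y^{(i)}_\alpha+t_i$ on $L_i$. For all $t_1,\dots,t_r$, the inequalities of the circuits supported in one layer hold, and those of the circuits supported in the core hold strictly.

Let $\lambda$ be any other normalized circuit, and let $L_i$ be the first layer meeting its support. Since $L_i$ is extreme in $\cA\setminus(L_1\cup\dots\cup L_{i-1})$, we have $\lambda^-\notin L_i$. So $\ell_\lambda(y)$ does not involve $t_1,\dots,t_{i-1}$, and its coefficient of $t_i$ is positive. There are finitely many such $\lambda$. Choosing $t_r,t_{r-1},\dots,t_1$ large enough, in this order, makes all these values positive.

Thus $y\in Y$, and every tight circuit is supported in one layer. By Lemma~\ref{le:basic}(1), a tight vector in $N_\beta$ is a sum of tight circuits in $N_\beta$. These are all supported in the layer containing $\beta$.
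\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(1) Write a given face as in Lemma~\ref{le:layers}, and take $y$ from Lemma~\ref{le:glue}. Then $\bigoplus_i\Psi_i$ is a face of $\Phi(y)$, so it equals $\Phi_Q$ for a face $Q$ containing $y$. Every $Q$-tight vector is tight at $y$, so $(M,Q)$ is a type. The given face is $F(M,Q,y)$.

Conversely, let $(M,Q)$ be a type with peeling $L_1,\dots,L_r$, and let $y\in Q$. Put $y^{(i)}=y|_{L_i}\in Y(L_i)$, and let $\Psi_i$ be generated by the $Q$-tight vectors supported in $L_i$. Then $\Phi_Q=\bigoplus_i\Psi_i$, and hence $\Psi_i=\Phi_Q\cap\Phi_{L_i}(y^{(i)})$. Now $\Phi_Q$ is a face of $\Phi(y)$, and $\Phi_{L_i}(y^{(i)})$ is a subcone of $\Phi(y)$. Therefore $\Psi_i$ is a face of $\Phi_{L_i}(y^{(i)})$, and $F(M,Q,y)$ is a face by Lemma~\ref{le:layers}. Its dimension is $|M|+\dim\Phi_Q$.

(2) The conditions are sufficient by \eqref{eq:blocks}. Suppose the two faces are equal. The elements of $\Phi_Q$ have coordinate sum zero, so $\delta_\alpha\in F(M,Q,y)$ holds exactly for $\alpha\in M$. Thus $M=M'$, and intersecting with $\R^{\cA\setminus M}$ gives $e^{-y}\circ\Phi_Q=e^{-y'}\circ\Phi_{Q'}$.

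The vector $e^{y'}\in C_X(\cA)^*$ annihilates the right-hand side. So it annihilates $e^{-y}\circ\nu$ for every $Q$-tight $\nu$. By Lemma~\ref{le:dual}(2), $y'-y$ is constant on the support of each such $\nu$, and hence on each block of $Q$. This means $\pi_Q(y)=\pi_Q(y')$. Now \eqref{eq:blocks} gives $\Phi_Q=\Phi_{Q'}$, and so $Q=Q'$.

(3) Suppose that both conditions hold, and put $L=\cA\setminus M$. Since $\relint\pi_Q(Q)=\pi_Q(\relint Q)$, we may assume $y\in\relint Q$. The vectors tight at $y$ are then the $Q$-tight ones, and they are supported in $L$. So $\Phi_L(y|_L)=\Phi_Q$, and the face is exposed by Lemma~\ref{le:dual}.

Conversely, let $v$ expose the face. Then $L=\supp v$ is extreme in $\cA$. Apply Lemma~\ref{le:glue} to the single layer $L$ and the vector $\log(v|_L)$, and call the result $y'$. Let $Q'$ be the face of $Y$ with $y'\in\relint Q'$. Then $(\cA\setminus L,Q')$ is a type, and the face equals $F(\cA\setminus L,Q',y')$ by Lemma~\ref{le:dual}(3). Both conditions now follow from (2).

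(4) A convex set is the disjoint union of the relative interiors of its faces. The partition and the bijectivity therefore follow from (1), (2) and \eqref{eq:blocks}. The kernel of $\pi_Q$ consists of the vectors which are constant on blocks, so it has dimension $|M|+\kappa(M,Q)$. It lies in $\Phi_Q^\perp$, which is the direction space of $\aff Q$. Hence $\dim\pi_Q(Q)=\dim Q-|M|-\kappa(M,Q)$. Adding $\dim C_X(M)=|M|$ and $\dim\Phi_Q=m-\dim Q$ gives $m-\kappa(M,Q)$.
\end{proof}

\section{The algebraic boundary}\label{se:algebraic}

In this section, let $m\ge2$, $\cA\subset\Q^n$ and $a_j\in\Q^n$ for all $j$. The numbers $b_j$ may be real. By Theorem~\ref{th:criteria}(1), each normalized circuit is the unique solution of a rational linear system, so it is rational. The \emph{algebraic boundary} of $C_X(\cA)$ is the Zariski closure of its boundary in $\CC^\cA$.

Consider a type with $\kappa(M,Q)=1$. This means that $L=\cA\setminus M$ is extreme in $\cA$, that $L$ is a block of $Q$, and that all other blocks are singletons. The space $\lin\Phi_Q\subset\R^L$ is rational, so it is the kernel of an integer matrix $B$ with columns $B_\alpha\in\Z^d$, $\alpha\in L$. The row space of $B$ contains the all-ones vector, and columns may repeat. If the projective dual of the toric variety of $B$ is a hypersurface, its irreducible equation is the \emph{discriminant} $\Disc_B$ \cite[Chapter~9]{GKZ}. When all columns are equal, we read this as the sum of the variables.

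\begin{theorem}\label{th:algebraic}
The irreducible components of the algebraic boundary of $C_X(\cA)$ correspond bijectively to the types with $\kappa(M,Q)=1$. The component of such a type is the Zariski closure of $\Sigma(M,Q)$. For any $y\in Q$, it is the hypersurface
\[
\Disc_B\big((e^{y_\alpha}c_\alpha)_{\alpha\in\cA\setminus M}\big)=0 .
\]
In particular, for a polytope $X$ the components correspond to the patterns whose set system $(A_\beta)_{\beta\in\cA}$ is connected.
\end{theorem}

The proof recognizes the map in Theorem~\ref{th:main}(4) as a Horn--Kapranov parametrization \cite{Kap}. Discriminants were connected to the unconstrained cone in \cite{FdW}. For the role of projective duality in algebraic boundaries of general convex sets, see Sinn \cite{Sinn}.

\begin{proof}
The image under $\exp$ of a polyhedron defined by inequalities with rational normals is semialgebraic. This applies to the sets $Y(S)$ and $\pi_Q(Q)$. By Lemma~\ref{le:dual}(1), the cones $C_X(M)^*$ are semialgebraic, and so are their duals $C_X(M)$. By Theorem~\ref{th:main}(4), each $\Sigma(M,Q)$ is therefore semialgebraic of dimension $m-\kappa(M,Q)$.

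The boundary of $C_X(\cA)$ is a topological manifold of dimension $m-1$, and it is the union of the strata with $\kappa\ge1$. Hence the union of the strata with $\kappa=1$ is dense in it. It remains to show that their Zariski closures are irreducible, have the stated equations and are pairwise distinct.

Fix such a type and $y\in Q$, and put $W=\lin\Phi_Q$. For $t\in(\CC^*)^d$, define $v(t)\in\CC^\cA$ by $v_\alpha(t)=e^{y_\alpha}t^{B_\alpha}$ on $L$ and $v_\alpha(t)=0$ on $M$. Let $Z\subset\mathbb{P}^{m-1}$ be the Zariski closure of these points. They form a dense torus orbit of the irreducible variety $Z$, so they are smooth points. The hyperplane with coefficients $c$ is tangent to $Z$ at $v(t)$ exactly when $(c\circ v(t))|_L$ lies in $W\otimes\CC$, the complex kernel of $B$. The affine cone over the dual variety $Z^\vee$ is thus the Zariski closure of the image of
\[
\CC^M\times(W\otimes\CC)\times(\CC^*)^d\to\CC^\cA,\qquad(g,\nu,t)\mapsto g+\big(e^{-y_\alpha}t^{-B_\alpha}\nu_\alpha\big)_{\alpha\in L}.
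\]

The stratum $\Sigma(M,Q)$ is the image of the real parameters with $g\in\relint C_X(M)$, $\nu\in\relint\Phi_Q$, $t>0$ and $y|_L+B^T\log t\in Q|_L$. Since $\aff(Q|_L)=y|_L+B^T\R^d$, these parameters form a set with non-empty interior in $\R^M\times W\times\R^d$. Such a set is Zariski dense in the parameter space. So the Zariski closure of $\Sigma(M,Q)$ is the cone over $Z^\vee$. It is irreducible, and it has dimension $\dim\Sigma(M,Q)=m-1$. Since $Z$ is the toric variety of $B$ with coordinates rescaled by $e^{y_\alpha}$, its equation is the stated one.

By the biduality theorem $(Z^\vee)^\vee=Z$ \cite[Chapter~1]{GKZ}, this hypersurface determines $Z$. The coordinates which vanish on $Z$ are those in $M$. Moreover, $y'\in\R^\cA$ lies in $\aff Q$ if and only if the point with coordinates $e^{y'_\alpha}$ on $L$ and $0$ on $M$ lies in $Z$. Here ``only if'' follows from the parametrization of $Z$. The ``if'' part follows from the binomial relations $\prod_{\alpha\in L}v_\alpha^{\nu_\alpha}=e^{\nu^Ty}$ for the integer vectors $\nu\in W$. Hence $Z$ determines both $M$ and $Q=Y\cap\aff Q$.
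\end{proof}

\begin{example}\emph{The interval.}
Let $X=[-1,1]$ and $\alpha_1<\dots<\alpha_m$ with $m\ge3$. Put $d_i=(y_{i+1}-y_i)/(\alpha_{i+1}-\alpha_i)$ for $1\le i<m$, as well as $d_0=-1$ and $d_m=1$. By Theorem~\ref{th:box}, the facet inequalities of $Y$ are $d_{i-1}\le d_i$ for $i\in[m]$. The $i$-th one is supported on $\alpha_i$ and its neighbors.

Modulo constant vectors, $Y$ is a simplex. Its faces $Q_J$ correspond to the non-empty sets $J\subset[m]$ of inequalities which are not tight. The exponents $\alpha_i$ and $\alpha_{i+1}$ lie in different blocks exactly when $i,i+1\in J$. So the boundary of $C_{[-1,1]}(\cA)$ has $2^m-1$ strata. The stratum of $J$ is swept out by faces of dimension $m-|J|$, and its codimension in $\R^\cA$ is
\[
\kappa(\emptyset,Q_J)=1+|\{i:i\in J\text{ and }i+1\in J\}| .
\]
The extreme rays of \cite[Theorem~6.6]{NT} make up the strata with $|J|=m-1$.

For rational exponents, the components of the algebraic boundary correspond to the non-empty sets $J$ without two consecutive elements. There are $f_{m+2}-1$ of them, where $f_1=f_2=1,f_3=2,\dots$ are the Fibonacci numbers. The set $J=\{1,m\}$ gives the classical discriminant of $\cA$, and $J=\{j\}$ gives the hyperplane $\sum_ic_ie^{|\alpha_i-\alpha_j|}=0$.
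\end{example}

\section{Conclusion and outlook}\label{se:conclusion}

For polyhedral $X$, the facets of the polyhedron $Y$ are given by an emptiness condition, and its faces by tropical patterns. Together with peelings, these data determine the faces of $C_X(\cA)$, the dimensions of the strata and the components of the algebraic boundary.

We have not determined the closure relations among the strata, and we do not claim that the closure of a stratum is a union of strata. It would also be useful to bound the number and the degrees of the boundary components in terms of $m$, $n$ and the number of facets of $X$. For non-polyhedral $X$, Theorem~\ref{th:criteria} and Lemma~\ref{le:layers} still describe all circuits and all faces. Our proof of Lemma~\ref{le:glue}, however, needs a finite number of circuits, and we leave the algebraic boundary open in that case, for instance for the Euclidean ball.

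\end{document}
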